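\documentclass{article}

\usepackage{amsmath, amsfonts, amssymb}
\usepackage{enumerate}
\usepackage{bm}
\usepackage{amsthm}
\usepackage[square, numbers, sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\dif}{\ensuremath{\,\mathrm{d}}}
\newcommand{\lp}{\ell_{\text{profile},m}}
\newcommand{\dlp}{\dot\ell_{\text{profile},m}}
\newcommand{\ddlp}{\ddot\ell_{\text{profile},m}}
\newcommand{\act}{{\mathcal S_0}}
\newcommand{\bhat}{\widehat{\bm\beta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Oracle Property for Penalized Pairwise Accelerated Failure Time Models via a Single Coordinate Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\sloppy

\begin{abstract}
In regression models for infectious disease transmission, the adaptive LASSO is used to select the covariates that affect infectiousness and susceptibility.
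Lee, Schnell, Rempala, and Kenah showed that their penalized profile likelihood has a root-$m$ consistent local maximizer, where $m$ counts the pairs at risk, and that every such maximizer has the oracle property.
We give a simpler proof of both results under the same assumptions.
It uses one linearization of the score and one scalar inequality, obtained by moving a single coefficient toward a test value.
Existence, sparsity, and asymptotic normality follow from three choices of that value.
The proof needs no quadratic expansion of the likelihood, no sign consistency, no derivative of the penalty, and no limit theorem for maximizers.
\end{abstract}

\section{Introduction}
A basic requirement of a variable selection method is that it discard irrelevant covariates without distorting the estimated effects of the others.
The \emph{oracle property} \citep{fan2001} makes this precise: in large samples, zero coefficients are estimated as exactly zero, and the remaining estimates behave as if the correct submodel had been given.
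\citet{lee2026} proved this property for the adaptive LASSO in pairwise accelerated failure time (AFT) models of transmission.
Their theorem covers every root-$m$ consistent local maximizer of a penalized profile likelihood that need not be globally concave.

Proofs of such results in fixed dimension usually take one of two routes.
\citet{zou2006} obtained the limit distribution from the epi-convergence theory of \citet{geyer1994} and \citet{knight2000}, and then treated selection through the optimality conditions.
\citet{fan2001} used a more elementary route, which was adapted to the Cox model by \citet{zhang2007} and to pairwise AFT models by \citet{lee2026}.
It consists of three separate arguments, each with its own Taylor expansion.
Existence comes from bounding the criterion on a sphere, and sparsity comes from the sign of its derivative.
For normality, one shows that the active estimates have the correct signs, differentiates the penalty, and solves the resulting equations.
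\citet{wang2007} simplified the analysis by replacing the likelihood with a quadratic, which changes the estimator.
The shortest proof known to us is that of \citet[Theorem~5.1 and Proposition~5.2]{ghosh2026}.
It concerns global minimizers of penalized least squares, and it uses two comparisons of criterion values followed by a signed stationarity equation.

In this paper, we derive all three conclusions from one inequality, which says that a small move of one coefficient toward a test value $z$ cannot gain more in likelihood than it costs in penalty.
Taking $z$ to be the true coefficient gives existence, taking $z=0$ gives sparsity, and taking $z$ on either side of the estimate gives normality.
Two observations account for the savings.
First, normality requires only that the active scores be small, so the signs of the estimates never have to be determined.
Second, a maximizer over a ball of suitable \emph{random} radius is root-$m$ consistent by construction, so the linearization used for normality also proves existence.

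The tools are classical, and our contribution is the shorter argument assembled from them.
The inequality is the subgradient condition for an $\ell_1$ penalty, whose coordinatewise form was used by \citet{ewald2020} to find the distribution of the LASSO.
Sign-free bounds derived from this condition appear in the support recovery argument of \citet{wainwright2009}.
They also appear in \citet{amann2018}, who showed that a weakly tuned adaptive LASSO is asymptotically equivalent to least squares.
\citet{loh2015} tested a first-order condition at the true parameter to bound the error of stationary points, and existence proofs based on the inner product of the score and the displacement go back to \citet{aitchison1958}.
\citet{johnson2008} based an oracle theory on a linearized estimating function.
Our sparsity step is the usual comparison of a bounded score with a diverging weight \citep{fan2001, zou2006}.

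Section~\ref{sec:data} recalls the data structure.
Section~\ref{sec:methods} defines the estimator and states the two theorems, and Section~\ref{sec:discussion} compares our proof with the earlier ones.
The proofs, which use no cited result, are in the Appendix.

\section{Infectious Disease Data}
\label{sec:data}

We adopt the setting of \citet{lee2026}, in which individuals $1,\ldots,n$ are followed over $[0,T]$ and the index $0$ stands for an external source of infection.
Let $Y_{ij}(t)$ indicate that $j$ is at risk of an observed infectious contact from $i$ at time $t$.
When who infected whom is observed, the data include the process $N_{ij}(t)$ that jumps if and when $i$ infects $j$.
Sample size is measured by the number $m$ of ordered pairs for which $Y_{ij}$ is not identically zero.
Limits refer to a sequence of data sets along which $m\to\infty$ in probability.

\section{Methods}
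\label{sec:methods}

\subsection{Pairwise AFT likelihood}

The pairwise AFT model multiplies the baseline rate of the contact interval for the pair $(i,j)$ by $\exp(\bm x_{ij}^\top\bm\beta)$, where $\bm x_{ij}\in\mathbb R^p$ is a covariate vector.
Baseline rates and shapes form a nuisance parameter $\bm\psi$.
With $h_{ij}(t;\bm\beta,\bm\psi)$ denoting the resulting hazard at calendar time $t$, the log likelihood is
\[
\ell_m(\bm\beta,\bm\psi)
=
\sum_{(i,j)}
\left\{
\int_0^T\log h_{ij}(t;\bm\beta,\bm\psi)\dif N_{ij}(t)
-
\int_0^T h_{ij}(t;\bm\beta,\bm\psi)Y_{ij}(t)\dif t
\right\}.
\]
We write $\lp(\bm\beta)=\sup_{\bm\psi}\ell_m(\bm\beta,\bm\psi)$ for the profile log likelihood and use dots for its derivatives in $\bm\beta$.

\subsection{Adaptive LASSO Estimation}

Given an initial estimator $\widetilde{\bm\beta}_m$, a tuning parameter $\lambda_m>0$, and a fixed exponent $\eta$, the adaptive LASSO criterion is
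\begin{equation}
\mathcal Q_m(\bm\beta)
=
\lp(\bm\beta)-\lambda_m\sum_{k=1}^p w_{m,k}|\beta_k|,
\qquad
w_{m,k}=|\widetilde\beta_{m,k}|^{-\eta}.
\label{eq:criterion}
\end{equation}
\citet{lee2026} take $\eta>1$; as in \citet{zou2006}, we allow any $\eta>0$.
If $\widetilde\beta_{m,k}=0$, we set $w_{m,k}=\infty$ with $\infty\cdot0=0$.
A local maximizer must give $\mathcal Q_m$ a finite value, so an infinite weight forces its coefficient to be zero.

\subsection{Asymptotic properties}
\label{sec:asymptotic}

Denote the true coefficient vector by $\bm\beta_0$ and its support by $\act=\{k:\beta_{0,k}\ne0\}$.
The transmission model enters only through the two regularity conditions of \citet{lee2026}:
\begin{align}
\bm S_m\equiv\frac1{\sqrt m}\dlp(\bm\beta_0)
&\to_d N(\bm0,\bm\Sigma),
\label{eq:score}\\
\sup_{\|\bm\beta-\bm\beta_0\|\le C/\sqrt m}
\left\|\frac1m\ddlp(\bm\beta)+\bm\Sigma\right\|
&\to_p0
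\quad\text{for each fixed }C<\infty.
\label{eq:information}
\end{align}
We write $\bm\Sigma_\act$ for the $\act\times\act$ block of $\bm\Sigma$.
Since the conditions are asymptotic, a \emph{sequence of local maximizers} means, as usual, estimators that locally maximize $\mathcal Q_m$ with probability tending to one.
The following statements are Theorems~1 and~2 of \citet{lee2026}.

\begin{theorem}
\label{thm:rootm}
Assume the following:
\begin{enumerate}[(i)]
\item Neither $p$ nor $\dim(\bm\psi)$ depends on $m$, and $\bm\beta_0$ lies in the interior of the parameter space.

\item In a neighborhood of $\bm\beta_0$, $\lp$ has two continuous derivatives, and it satisfies \eqref{eq:score} and \eqref{eq:information} for a positive definite matrix $\bm\Sigma$.

\item $\|\widetilde{\bm\beta}_m-\bm\beta_0\|=O_p(m^{-1/2})$.

\item $\lambda_m/\sqrt m=O(1)$.
\end{enumerate}
Then $\mathcal Q_m$ has a sequence of local maximizers $\bhat_{\lambda,m}$ with
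\[
\|\bhat_{\lambda,m}-\bm\beta_0\|=O_p(m^{-1/2}).
\]
\end{theorem}

Theorem~\ref{thm:rootm} supplies the estimators to which the main result applies.

\begin{theorem}
\label{thm:oracle}
Assume the following:
\begin{enumerate}[(i)]
\item Conditions (i)--(iii) of Theorem~\ref{thm:rootm} are satisfied.

\item $\lambda_m/\sqrt m\to0$ and $\lambda_m m^{(\eta-1)/2}\to\infty$.
\end{enumerate}
Then every root-$m$ consistent sequence of local maximizers $\bhat_{\lambda,m}$ of $\mathcal Q_m$ satisfies
\begin{align*}
\Pr\bigl(\bhat_{\lambda,m,\mathcal S_0^c}=\bm0\bigr)&\to1,\\
\sqrt m\bigl(\bhat_{\lambda,m,\act}-\bm\beta_{0,\act}\bigr)
&\to_d N\bigl(\bm0,\bm\Sigma_\act^{-1}\bigr).
\end{align*}
\end{theorem}

Theorem~\ref{thm:oracle} is the oracle property.
A consistent estimator retains every nonzero coefficient with probability tending to one, so the first conclusion gives selection consistency.
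The covariance in the second conclusion is the inverse information of the true submodel.

\section{Discussion}
\label{sec:discussion}

We obtained existence and the oracle property from one linearization, \eqref{eq:linear}, and one inequality, \eqref{eq:key}.
The linearization is applied only at the estimator, and it replaces the three expansions in \citet{lee2026}.
Their sign consistency step, penalty-gradient vector, and inversion of a random matrix have no counterpart here.
In the usual existence argument, the radius of the ball depends on a prescribed error probability, and a further step is needed to extract a single $O_p(m^{-1/2})$ sequence.
The random radius produces that sequence directly.
Compared with \citet{ghosh2026}, we use one optimality argument in place of three and omit the signed stationarity equation.
Compared with \citet{zou2006}, we need neither global concavity nor a limit theorem for maximizers.

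The sign step is absent in a checkable sense, because the proof still works when sign consistency is false.
Let $\mathcal A\supseteq\act$, and take any positive weights for which $\lambda_mw_{m,k}/\sqrt m$ tends in probability to $0$ on $\mathcal A$ and to $\infty$ off $\mathcal A$.
This occurs, for example, when a covariate of prior interest is only lightly penalized.
The proof of Theorem~\ref{thm:oracle} applies unchanged with $\mathcal A$ in place of $\act$.
For $k\in\mathcal A\setminus\act$, it shows that $\widehat\beta_{\lambda,m,k}$ takes each sign with limiting probability $1/2$.

Like the original theorems, ours take \eqref{eq:score} and \eqref{eq:information} as hypotheses.
They therefore apply when who infected whom is not observed, provided that the same assumptions hold for the likelihood in that setting.
Verifying those assumptions for a particular epidemic design is a separate problem that we have not addressed.

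\appendix

\section*{Appendix}

\subsection*{Linearization and coordinate inequality}

Throughout, we may ignore events whose probability tends to zero.
For any root-$m$ consistent estimator $\bhat$, define the normalized error, score, and weights
\[
\bm u=\sqrt m(\bhat-\bm\beta_0),
\qquad
\bm g=\frac1{\sqrt m}\dlp(\bhat),
\qquad
a_k=\frac{\lambda_mw_{m,k}}{\sqrt m}.
\]
Integrating the Hessian from $\bm\beta_0$ to $\bhat$ gives
\begin{equation}
\bm g
=
\bm S_m+\left\{\int_0^1\frac1m\ddlp\Bigl(\bm\beta_0+\frac{t\bm u}{\sqrt m}\Bigr)\dif t\right\}\bm u
=
\bm S_m-\bm\Sigma\bm u+o_p(1).
\label{eq:linear}
\end{equation}
Indeed, \eqref{eq:information} controls the integrand when $\|\bm u\|\le C$, and $\limsup\Pr(\|\bm u\|>C)$ is arbitrarily small for large $C$.
Because $\widetilde{\bm\beta}_m$ is root-$m$ consistent,
\begin{equation}
\begin{aligned}
a_k&=\frac{\lambda_m}{\sqrt m}\,|\widetilde\beta_{m,k}|^{-\eta}
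=\frac{\lambda_m}{\sqrt m}\,O_p(1)
&&\text{for }k\in\act,\\
\frac1{a_k}&=\frac{|\sqrt m\,\widetilde\beta_{m,k}|^{\eta}}{\lambda_m m^{(\eta-1)/2}}
=\frac{O_p(1)}{\lambda_m m^{(\eta-1)/2}}
&&\text{for }k\notin\act.
\end{aligned}
\label{eq:weights}
\end{equation}

\begin{lemma}
\label{lem:key}
Fix $k$ and $z\in\mathbb R$, and let $\bm\beta(t)$ be $\bhat$ with its $k$th coordinate replaced by $(1-t)\widehat\beta_k+tz$.
If $\mathcal Q_m(\bhat)$ is finite and $\mathcal Q_m(\bm\beta(t))\le\mathcal Q_m(\bhat)$ for all small $t>0$, then
\begin{equation}
(z-\widehat\beta_k)\,g_k\le a_k\bigl(|z|-|\widehat\beta_k|\bigr).
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
If $w_{m,k}=\infty$, then $\widehat\beta_k=0$ and \eqref{eq:key} is trivial.
Otherwise, the hypothesis and the bound $|\beta_k(t)|\le(1-t)|\widehat\beta_k|+t|z|$ give
\[
\lp(\bm\beta(t))-\lp(\bhat)\le t\lambda_mw_{m,k}\bigl(|z|-|\widehat\beta_k|\bigr).
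\]
Divide by $t\sqrt m$ and let $t\downarrow0$.
\end{proof}

\subsection*{Oracle property}

\subsubsection*{Proof of Theorem~\ref{thm:rootm}}
\begin{proof}
Let $\kappa>0$ be the smallest eigenvalue of $\bm\Sigma$, and put
\[
R=1+\bigl(\|\bm S_m\|+\|\bm a_\act\|\bigr)/\kappa,
\]
which is $O_p(1)$ by \eqref{eq:score}, \eqref{eq:weights}, and condition (iv).
On the ball $\|\bm\beta-\bm\beta_0\|\le R/\sqrt m$, the criterion $\mathcal Q_m$ is upper semicontinuous and is finite at the center, so it has a maximizer $\bhat$ (break ties lexicographically).
This estimator is root-$m$ consistent by construction, and we need only show that it lies in the interior of the ball.

Moving $\widehat\beta_k$ toward $\beta_{0,k}$ does not leave the ball, so \eqref{eq:key} holds with $z=\beta_{0,k}$.
It gives $-u_kg_k\le a_k|u_k|$ for $k\in\act$ and $-u_kg_k\le0$ for $k\notin\act$.
Summing over $k$ and using \eqref{eq:linear}, we obtain
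\[
\kappa\|\bm u\|^2
\le
\bm u^\top\bm\Sigma\bm u
=
\bm u^\top\{\bm S_m-\bm g+o_p(1)\}
\le
\|\bm u\|\bigl\{\|\bm S_m\|+\|\bm a_\act\|+o_p(1)\bigr\}.
\]
Hence $\|\bm u\|\le R-1+o_p(1)$, and $\Pr(\|\bm u\|<R)\to1$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:oracle}}
\begin{proof}
At the local maximizer $\bhat=\bhat_{\lambda,m}$, inequality \eqref{eq:key} holds for all $k$ and $z$.
By \eqref{eq:linear}, $\bm g=O_p(1)$.
By \eqref{eq:weights}, $a_k\to_p0$ for $k\in\act$ and $1/a_k\to_p0$ for $k\notin\act$.

\medskip
\noindent\textit{(i) Sparsity.}
Taking $z=0$ gives $a_k|\widehat\beta_k|\le\widehat\beta_kg_k$.
For each of the finitely many $k\notin\act$, it follows that
\[
\Pr(\widehat\beta_k\ne0)\le\Pr(|g_k|/a_k\ge1)\to0.
\]

\noindent\textit{(ii) Asymptotic normality.}
Taking $z=\widehat\beta_k\pm1$ gives $|g_k|\le a_k$, so $\bm g_\act=o_p(1)$.
By part (i), $\bm u_{\mathcal S_0^c}=\bm0$ with probability tending to one.
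The rows of \eqref{eq:linear} indexed by $\act$ therefore read $\bm\Sigma_\act\bm u_\act=\bm S_{m,\act}+o_p(1)$.
Since $\bm S_{m,\act}\to_dN(\bm0,\bm\Sigma_\act)$ by \eqref{eq:score},
\[
\bm u_\act
=
\bm\Sigma_\act^{-1}\bm S_{m,\act}+o_p(1)
\to_d
N\bigl(\bm0,\bm\Sigma_\act^{-1}\bigr).
\qedhere
\]
\end{proof}

\end{document}
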